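\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hinv}{h_{\mathrm{inv}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\eff}{eff}

\title{On the minimal data rate for satisfiable reachability properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomar and Zamani showed that their reachability entropy is the infimum of the data rates at which a reach-while-stay specification can be enforced. We strengthen this theorem for every system in which the specification is satisfiable, that is, can be met with finitely many inputs in bounded time. The entropy equals the invariance feedback entropy of a system that resets on hitting the target. It is also the attained maximum of a dual problem. Every safe coder-controller, even one that never reaches the target, has a symbol sequence along which its running data rate is at least the entropy at all times. We use these results to evaluate the entropy. For undisturbed linear systems with unconstrained inputs, a compact convex strongly controlled invariant safe set, and a compact target around the origin in its interior, the entropy is the sum of the logarithms of the moduli of the unstable eigenvalues, provided that some eigenvalue has modulus at most one. For scalar systems with interval disturbances, unconstrained inputs and a target at one end of a safe interval, we give an exact formula. For finite systems, the entropy can be computed exactly in exponential time, and deciding whether it is at most one is EXPTIME-complete.
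\end{abstract}

\section{Introduction}

In a networked control system, the controller receives only finitely many bits about the state in each time step. Since many loops may compete for one network, it matters how small the data rate of a loop can be made before its control task becomes impossible. An overview of this question is given in \cite{survey}.

For the task of keeping the state in a given set, the answer is the topological feedback entropy of \cite{NEMM}, or the closely related invariance entropy of \cite{CK}. For uncertain systems, \cite{TRZ} defined the invariance feedback entropy, proved a data-rate theorem for it, and derived lower bounds for linear dynamics. The entropy of one fixed partition was identified with a maximum cycle mean in \cite{TKZ}, which yields computable upper bounds. This formula was extended in \cite{ZHZ}, where exact values for finite sets were obtained under additional assumptions. An entropy for recurrence was studied in \cite{SM}.

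The work closest to ours is that of Tomar and Zamani \cite{TZ}. They consider the task of steering every state of a safe set $Q$ to a target $T\subset Q$ without leaving $Q$. They define a reachability entropy $h(Q,T)$ and prove
\begin{equation}\label{eq:old}
h(Q,T)=\inf_{H\in\cH(Q,T)}R(H),
\end{equation}
where $R(H)$ is the data rate of a coder-controller $H$ that accomplishes the task. Both sides of \eqref{eq:old} are infima over complete solutions of the task. Each solution gives an upper bound, but \eqref{eq:old} provides no means of certifying a lower bound or of finding the value.

In this work, we assume that the task is satisfiable, so that $h(Q,T)<\infty$, and we strengthen \eqref{eq:old} in three ways (Theorem~\ref{thm:main}).
\begin{itemize}
\item The entropy is the invariance feedback entropy of $Q\setminus T$ for an explicit reset system. It is also the growth rate of an integer recursion that does not require the target to be reached.
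\item It is the maximum of a dual problem, so every true lower bound has a certificate.
\item The converse part of \eqref{eq:old} extends to all coder-controllers that merely stay in $Q$, and it holds at every time along one symbol sequence.
\end{itemize}
We then obtain exact values for two classes of linear systems with unconstrained inputs (Theorems~\ref{thm:linear} and~\ref{thm:scalar}). For finite systems, where \cite{TZ} offers an overapproximation, we give an exact exponential-time algorithm and prove EXPTIME-completeness (Theorem~\ref{thm:finite}).

Several of our tools are borrowed. Potentials and their iterative lifting come from mean-payoff games \cite{EM,GKK,Brim}. Postponing a costly visit to a target until its cost is negligible is familiar from mean-payoff parity games \cite{CHJ}. Games on sets of possible states, and the encoding of machine configurations in such sets, go back to \cite{Reif}. An EXPTIME-completeness result for a different cost of observation appears in \cite{CM}. Our use of the Brunn--Minkowski inequality follows \cite{TRZ}, and our upper bound for linear systems is the usual covering argument based on \cite{Bowen}; compare \cite{NEMM,CK}.

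\emph{\textbf{Notation.}} Logarithms have base $2$, $\#A$ is the cardinality of $A$, and $[i;j]$ is an interval of integers. A word $\alpha$ has length $|\alpha|$, and $\alpha_{<j}$ is its prefix of length $j$. For a set $\cS$ of words, $P_\cS(\beta)$ is the set of letters $A$ such that $\beta A$ is a prefix of a member of $\cS$. A family of sets \emph{covers} $B$ if its union contains $B$; a \emph{cover of} $B$ consists in addition of subsets of $B$. We write $F(A,u):=\bigcup_{x\in A}F(x,u)$. Closure, interior and Lebesgue measure are denoted by $\cl$, $\inte$ and $\mu$.

\section{Reachability Entropy}

A \emph{system} is a triple $\Sigma=(X,U,F)$, where $X$ and $U$ are nonempty sets and $F:X\times U\rightrightarrows X$ has nonempty values. We fix $T\subset Q\subseteq X$ such that $T$ and
\[
D:=Q\setminus T
\]
are nonempty. We first recall the two entropies that we compare.

\begin{definition}[reachability entropy \cite{TZ}]\label{def:reach}
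Let $\A$ be a finite cover of $D$, and let $G$ assign an input to each nonempty word over $\A$. A finite set $\cR$ of words $A_0\cdots A_{t-1}T$, with $t\ge0$ and $A_j\in\A$, is \emph{reach-spanning} if its first letters cover $Q$, and $P_\cR(\beta)$ covers $F(A,G(\beta))$ whenever $\beta$ is a prefix of a member of $\cR$ that ends in $A\in\A$. Put
\[
\cN(\cR):=\max_{\alpha\in\cR,\ |\alpha|\ge2}\ \frac1{|\alpha|-1}\sum_{j=0}^{|\alpha|-2}\log\#\big(P_\cR(\alpha_{<j})\setminus\{T\}\big).
\]
The entropy $h(Q,T)$ is the infimum of $\cN(\cR)$ over all $\A$, $G$ and $\cR$. We call $(Q,T)$-reachability \emph{satisfiable} if a reach-spanning set exists.
\end{definition}

\begin{definition}[invariance feedback entropy \cite{TRZ}]\label{def:inv}
An \emph{invariant cover} of $D$ is a finite cover $\A$ of $D$ with a map $G:\A\to U$ such that $F(A,G(A))\subseteq D$ for all $A\in\A$. A set $\cS\subseteq\A^t$ is \emph{spanning} if its first letters cover $D$, and $P_\cS(\beta)$ covers $F(A,G(A))$ whenever $\beta$ is a proper prefix of a member of $\cS$ that ends in $A$. Put $N(\cS):=\max_{\alpha\in\cS}\prod_{j=0}^{t-1}\#P_\cS(\alpha_{<j})$ and
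\[
\hinv(\Sigma,D):=\inf_{(\A,G)}\ \lim_{t\to\infty}\frac1t\log\min\{N(\cS)\mid \cS\subseteq\A^t\text{ is spanning}\}.
\]
The limit exists by subadditivity \cite{TRZ}.
\end{definition}

We will apply Definition~\ref{def:inv} to a system in which hitting the target puts the state anywhere in $D$.

\begin{definition}[reset system and moves]
The \emph{reset system} is $\Sigma^\circ=(X,U,F^\circ)$, where
\[
F^\circ(x,u):=\begin{cases}F(x,u)&\text{if }F(x,u)\cap T=\varnothing,\\ (F(x,u)\setminus T)\cup D&\text{otherwise.}\end{cases}
\]
A \emph{move} at a nonempty set $B\subseteq D$ is a finite list $(A_i,u_i)_{i=1}^k$ of nonempty \emph{cells} $A_i\subseteq D$ that cover $B$ and inputs $u_i$ with $F(A_i,u_i)\subseteq Q$. Its \emph{successors} are the sets $B_i:=F^\circ(A_i,u_i)$.
\end{definition}

Thus $B_i=D$ if $F(A_i,u_i)$ meets $T$, and $B_i=F(A_i,u_i)\subseteq D$ otherwise. A move at $D$ is also a move at every nonempty $B\subseteq D$. Next we arrange moves in trees.

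\begin{definition}[plans]
A \emph{plan} for $B$ is a finite rooted tree whose non-root nodes $v$ carry labels $(A_v,u_v)$, with $Y_v:=F(A_v,u_v)$, as follows. The children of the root form a move at $B$. If $v$ is an \emph{inner node}, that is, neither the root nor a leaf, then $Y_v\setminus T$ is nonempty and the children of $v$ form a move at it. We write $|v|$ for the depth of $v$. The \emph{cost} $c(v)$ is the sum, over the proper ancestors of $v$, of the logarithm of their number of children. We call $v$ an \emph{exit node} if $Y_v$ meets $T$.
\begin{enumerate}
\item In a \emph{reach plan}, every leaf has $Y_v\subseteq T$. Its \emph{rate} is the maximum of $c(v)/|v|$ over the exit nodes.
\item In a \emph{stay plan}, every inner node has $Y_v\subseteq D$. Its \emph{rate} is the maximum of $c(v)/|v|$ over the leaves.
\end{enumerate}
We denote by $g$ the infimum of the rates of stay plans for $D$.
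\end{definition}

A stay plan need not bring any state to the target, since its leaves only satisfy $Y_v\subseteq Q$. Reach plans, on the other hand, are a reformulation of Definition~\ref{def:reach}.

\begin{lemma}\label{lem:plans}
The entropy $h(Q,T)$ is the infimum of the rates of reach plans for $D$.
\end{lemma}
\begin{proof}
Let $\cR$ be reach-spanning. Form the tree of those prefixes of its members that do not contain $T$, and label each nonempty prefix with its last letter and its value under $G$. Delete the nodes with an empty cell, the children of nodes with $Y_v\subseteq T$, and all descendants of deleted nodes. What remains is a reach plan, and no cost has increased. Each exit node $v$ satisfies $vT\in\cR$, because no letter other than $T$ meets $T$. So the rate is at most $\cN(\cR)$.

Conversely, take a reach plan. Among siblings with the same cell, keep only one, with its subtree. This does not increase the rate, and each node is now determined by the word of cells along its path. Put $G(v):=u_v$, extend $G$ arbitrarily, and let $\cR:=\{T\}\cup\{vT\mid v\text{ is an exit node}\}$. Since every leaf is an exit node, $\cR$ is reach-spanning and $\cN(\cR)$ is the rate of the pruned plan.
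\end{proof}

In particular, the specification is satisfiable if a time-varying state feedback with finitely many input values accomplishes the task in bounded time. Grouping states by the input that they receive gives a reach plan. The next lemma shows that the cost of actually reaching the target can be made negligible.

\begin{lemma}\label{lem:finish}
If $(Q,T)$-reachability is satisfiable, then $h(Q,T)\le g<\infty$.
\end{lemma}
\begin{proof}
Fix a reach plan $\Pi_0$ for $D$, and let $C$ bound the costs of its nodes. Its first level is a stay plan, so $g<\infty$. Let $\Pi$ be a stay plan for $D$ with rate $\lambda$, and let $N\ge1$.

A plan for $D$ can be attached to any leaf $v$ with $Y_v\not\subseteq T$ by identifying its root with $v$. Starting from $\Pi$, attach copies of $\Pi$ to such leaves as long as their depth is less than $N$. Then attach $\Pi_0$ to each remaining such leaf. The result is a reach plan.

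Inner nodes of $\Pi$ are not exit nodes. So an exit node $v$ is either a leaf of a copy of $\Pi$, or a non-root node of a copy of $\Pi_0$. In the first case, its path consists of root-to-leaf paths of $\Pi$, and $c(v)\le\lambda|v|$. In the second case, $|v|>N$ and $c(v)\le\lambda|v|+C$. Lemma~\ref{lem:plans} gives $h(Q,T)\le\lambda+C/N$. Let $N\to\infty$ and take the infimum over $\Pi$.
\end{proof}

\section{Safe and Admissible Coder-Controllers}

A \emph{coder-controller} $H=(S,\gamma,\delta)$ consists of a finite alphabet $S$, a coder $\gamma$ that maps nonempty words over $D$ to $S$, and a controller $\delta$ that maps nonempty words over $S$ to $U$. A \emph{run} starts at some $x_0\in D$ and obeys
\[
s_t=\gamma(x_0\cdots x_t),\qquad x_{t+1}\in F\big(x_t,\delta(s_0\cdots s_t)\big)
\]
until the state leaves $D$. The words $s_0\cdots s_t$ that occur in runs are \emph{generated}. Such a word is \emph{complete} if it occurs in a run with $x_{t+1}\in T$. Let $Z(\zeta)$ be the set of symbols $s$ for which $\zeta s$ is generated. The number of bits charged to a generated word is
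\[
c(\zeta):=\sum_{j=0}^{|\zeta|-1}\log\#Z(\zeta_{<j}).
\]

We call $H$ \emph{safe} if no run leaves $Q$. We call it \emph{admissible}, and write $H\in\cH(Q,T)$, if moreover all runs enter $T$ within a common number of steps. The \emph{data rate} of an admissible $H$ is
\[
R(H):=\max\{c(\zeta)/|\zeta|\mid\zeta\text{ is complete}\}.
\]
These are the notions of \cite{TZ}. We have made explicit the common time bound and the restriction to complete words, both of which are used in the proof of \eqref{eq:old} there.

The main theorem involves two more objects. The first is the recursion
\begin{equation}\label{eq:rec}
r_0(B):=1,\qquad r_{t+1}(B):=\min_{\text{moves at }B}\ k\cdot\max_{i\in[1;k]}r_t(B_i).
\end{equation}
The second is dual to it.

\begin{definition}[certificate]
A \emph{certificate of level} $\lambda\in\R$ is a function $\varphi$ from the nonempty subsets of $D$ to $[-\infty,0]$ such that $\varphi(D)=0$ and every move at every $B$ satisfies
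\begin{equation}\label{eq:cert}
\varphi(B)+\lambda\le\log k+\max_{i\in[1;k]}\varphi(B_i).
\end{equation}
\end{definition}

\begin{theorem}[data-rate theorem]\label{thm:main}
Let $(Q,T)$-reachability be satisfiable for $\Sigma$.
\begin{enumerate}
\item[(i)] We have
\[
h(Q,T)=\inf_{H\in\cH(Q,T)}R(H)=g=\hinv(\Sigma^\circ,D)=\lim_{t\to\infty}\frac{\log r_t(D)}t=\inf_{t\ge1}\frac{\log r_t(D)}t.
\]
\item[(ii)] A certificate of level $\lambda$ exists if and only if $\lambda\le h(Q,T)$.
\item[(iii)] For every safe coder-controller, there is a complete word or an infinite symbol sequence all of whose nonempty finite prefixes $\zeta$ are generated and satisfy
\[
c(\zeta)\ge h(Q,T)\,|\zeta|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: there is a certificate of level $g$.} For nonempty $B\subseteq D$, define
\[
V(B):=\inf_{\text{stay plans for }B}\ \max_{\text{leaves }v}\big(c(v)-g|v|\big).
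\]
A stay plan for $D$ is a stay plan for $B$, so $V(B)\le V(D)<\infty$. Every stay plan for $D$ has rate at least $g$, so $V(D)\ge0$.

Fix a move at $B$ and a real number $M>\max_iV(B_i)$. We build a stay plan for $B$ with this move at the root. If $F(A_i,u_i)$ meets $T$, we make child $i$ a leaf. In this case $B_i=D$, and hence $M>0$. Otherwise we attach to child $i$ a stay plan for $B_i=F(A_i,u_i)$ whose leaves satisfy $c(v)-g|v|<M$. Every leaf of the resulting plan has $c(v)-g|v|<\log k-g+M$. Letting $M$ decrease gives
\[
V(B)+g\le\log k+\max_iV(B_i).
\]
Therefore $\varphi:=V-V(D)$ is a certificate of level $g$.

\emph{Step 2: certificates bound coder-controllers.} Let $\varphi$ be a certificate of level $\lambda$, and let $H$ be safe. For a generated word $\zeta$, let $A_\zeta$ be the set of states $x_{|\zeta|-1}$ of the runs that generate it, and put $B_\zeta:=F^\circ(A_\zeta,\delta(\zeta))$. For the empty word, put $B_\zeta:=D$ and $c(\zeta):=0$.

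If $\zeta$ is generated and not complete, then $B_\zeta=F(A_\zeta,\delta(\zeta))$, and every state in this set is the next state of a run that generates $\zeta$. For such a word, and for the empty word, the list $(A_{\zeta s},\delta(\zeta s))_{s\in Z(\zeta)}$ is therefore a move at $B_\zeta$. By \eqref{eq:cert}, some $s\in Z(\zeta)$ satisfies
\[
c(\zeta s)+\varphi(B_{\zeta s})\ge c(\zeta)+\varphi(B_\zeta)+\lambda.
\]
Start from the empty word and append such symbols, stopping if the word becomes complete. Since $\varphi(D)=0$ and $\varphi\le0$, every word obtained satisfies $c(\zeta)\ge\lambda|\zeta|$. If $H$ is admissible, the process stops, and so $R(H)\ge\lambda$.

On the other hand, a reach plan for $D$ defines an admissible coder-controller whose symbols are the nodes. The coder sends the first child $v$ of the previous node whose cell contains the state, and the controller applies $u_v$. Generated words are paths of the plan, and complete words end at exit nodes. So the data rate is at most the rate of the plan. With Step 1 and Lemmas~\ref{lem:plans} and~\ref{lem:finish}, we get
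\[
g\le\inf_{H\in\cH(Q,T)}R(H)\le h(Q,T)\le g.
\]
This proves the first two equalities in (i), and (iii). It also proves (ii), because a certificate of some level is one of every smaller level.

\emph{Step 3: the recursion lies between $g$ and $\hinv$.} For the certificate of Step 1, induction with \eqref{eq:rec} and \eqref{eq:cert} gives $\log r_t(B)\ge gt+\varphi(B)$. Hence $\log r_t(D)\ge gt$.

Let $\cS\subseteq\A^t$ be spanning in an invariant cover $(\A,G)$ of $D$ for $\Sigma^\circ$. Let $\beta$ be a prefix of a member of $\cS$, of length $j<t$ and with nonempty letters. Put $B:=D$ if $j=0$, and $B:=F^\circ(A,G(A))$ if $\beta$ ends in $A$. The nonempty members of $P_\cS(\beta)$, with their inputs under $G$, form a move at $B$. Backward induction on $j$ gives
\[
r_{t-j}(B)\le\max_{\alpha\in\cS,\ \alpha_{<j}=\beta}\ \prod_{i=j}^{t-1}\#P_\cS(\alpha_{<i}).
\]
In particular $r_t(D)\le N(\cS)$. Thus
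\[
g\le\inf_{t\ge1}\frac{\log r_t(D)}t\le\limsup_{t\to\infty}\frac{\log r_t(D)}t\le\hinv(\Sigma^\circ,D).
\]

\emph{Step 4: $\hinv(\Sigma^\circ,D)\le g$.} Take a stay plan for $D$ with rate $\lambda$. For an inner node $v$, let $K(v)$ be its set of children. For a leaf $v$, let $K(v)$ be the set of children of the root. In both cases the cells of $K(v)$ cover $F^\circ(A_v,u_v)$. The function $\psi(v):=\lambda|v|-c(v)$ satisfies
\begin{equation}\label{eq:pot}
\log\#K(v)+\psi(v')\le\lambda+\psi(v)\qquad\text{for all }v'\in K(v).
\end{equation}
Indeed, equality holds at inner nodes. At a leaf, the left side equals $\lambda$, and $\psi(v)\ge0$.

Definition~\ref{def:inv} allows only one input for each cell. Let $\A$ be the set of cells of the plan. For $A\in\A$, choose a node $v$ with cell $A$ and with the least value of $\psi$. Put $G(A):=u_v$ and $\psi(A):=\psi(v)$, and let $\cK(A)$ be the set of cells of $K(v)$. Then $(\A,G)$ is an invariant cover for $\Sigma^\circ$. By \eqref{eq:pot} and minimality,
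\[
\log\#\cK(A)+\psi(A')\le\lambda+\psi(A)\qquad\text{for all }A'\in\cK(A).
\]
The set $\cS$ of all words $A_0\cdots A_{t-1}$ with $A_{j+1}\in\cK(A_j)$ is spanning. Summing the last inequality along a word gives
\[
\log N(\cS)\le\log\#\A+\lambda(t-1)+\max\psi-\min\psi.
\]
Hence $\hinv(\Sigma^\circ,D)\le\lambda$. Taking the infimum over stay plans completes the proof.
\end{proof}

\begin{remark}
Satisfiability cannot be dropped: for $F(x,u)=\{x\}$ we have $g=0$ and $h(Q,T)=\infty$. A separate convention in \cite{TZ} sets $h(Q,T)=0$ when one constant input accomplishes the task, even without a common time bound. In that case there is a one-cell move at $D$, so $h(Q,T)=\hinv(\Sigma^\circ,D)$ remains true.
\end{remark}

\subsection{Linear systems}

We now evaluate the entropy, using certificates for lower bounds and stay plans for upper bounds. Let $X=\R^n$, $U\subseteq\R^l$ and
\[
F(x,u)=\bA x+\bB u+W,
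\]
where $Q$ and $W\ne\varnothing$ are compact. We use the Brunn--Minkowski inequality \cite{Gardner}: nonempty compact sets $E,E'\subset\R^m$ satisfy $\mu(E+E')^{1/m}\ge\mu(E)^{1/m}+\mu(E')^{1/m}$.

\begin{lemma}\label{lem:volume}
Let $(Q,T)$-reachability be satisfiable. Let $\pi:\R^n\to\R^m$, $m\ge1$, be a linear surjection with $\pi\bA=\bar\bA\pi$ and $\Delta:=|\det\bar\bA|>0$. Write $\nu(B):=\mu(\pi(\cl B))$, and assume $\nu(D)>0$. Then $\nu(Q)>\nu(W)$ and
\begin{equation}\label{eq:volume}
h(Q,T)\ge\log\frac{\Delta\,\nu(D)}{\big(\nu(Q)^{1/m}-\nu(W)^{1/m}\big)^m}.
\end{equation}
\end{lemma}
\begin{proof}
Consider a move at a set $B$ with $\nu(B)>0$. As $\nu$ is finitely subadditive, some cell has $\nu(A_i)\ge\nu(B)/k$. For $Y:=F(A_i,u_i)$, the set $\pi(\cl Y)$ is a translate of $\bar\bA\pi(\cl A_i)+\pi(W)$. Therefore
\[
\nu(Q)^{1/m}\ge\nu(Y)^{1/m}\ge(\Delta\nu(B)/k)^{1/m}+\nu(W)^{1/m}.
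\]
A move at $D$ exists, so $\nu(Q)>\nu(W)$. It also follows that
\[
\frac{\Delta\nu(B)}k\le\nu(Y)\Big(1-\Big(\frac{\nu(W)}{\nu(Y)}\Big)^{1/m}\Big)^m\le\frac{\nu(Y)}{\nu(Q)}\big(\nu(Q)^{1/m}-\nu(W)^{1/m}\big)^m.
\]
The successor $B_i$ is $Y$ or $D$, and in both cases $\nu(Y)/\nu(Q)\le\nu(B_i)/\nu(D)$. If $\lambda$ denotes the right side of \eqref{eq:volume}, we obtain $2^\lambda\nu(B)\le k\,\nu(B_i)$. So $\varphi(B):=\log(\nu(B)/\nu(D))$, with $\log0=-\infty$, is a certificate of level $\lambda$. Apply Theorem~\ref{thm:main}(ii).
\end{proof}

Let $\Lambda$ be the sum of $\log|z|$ over the eigenvalues $z$ of $\bA$ with $|z|>1$, counted with algebraic multiplicity.

\begin{theorem}\label{thm:linear}
Let $W=\{0\}$, $U=\R^l$ and $\bB\ne0$. Let $Q$ be compact and convex, and let $T\subset\inte Q$ be compact with $0\in\inte T$. Assume that $Q$ is strongly controlled invariant, that is, each $x\in Q$ has an input $u$ with $\bA x+\bB u\in\inte Q$. Then $(Q,T)$-reachability is satisfiable, and the following hold.
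\begin{enumerate}
\item[(i)] If $\bA$ has an eigenvalue of modulus at most one, then $h(Q,T)=\Lambda$.
\item[(ii)] Otherwise, $\Lambda+\log\big(1-\mu(T)/\mu(Q)\big)\le h(Q,T)\le\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x\in Q$ and $\bA x+\bB u\in\inte Q$. A ray from this point, in a nonzero direction in the range of $\bB$, meets the boundary of $Q$. Just before it first does so, it lies in the open set $(\inte Q)\setminus T$, because $T$ has positive distance from that boundary. So every $x\in Q$ can be sent into $\inte D$. By compactness, there are $\eta>0$ and a finite set $\tilde U\subset U$ with the following property.
\begin{itemize}
\item[($*$)] Each $x\in Q$ has an input $u\in\tilde U$ such that the closed $\eta$-ball around $\bA x+\bB u$ lies in $D$.
\end{itemize}

\emph{Satisfiability.} Put $\rho:=(1+\eta/\max_{x\in Q}\|x\|)^{-1}<1$. The centers of the balls in ($*$) lie in $\rho Q$. By linearity, inputs from $\rho^j\tilde U$ send the states of $\rho^jQ$ into $\rho^{j+1}Q$. These sets lie in $Q$ by convexity, and they lie in $T$ for large $j$. So finitely many inputs accomplish the task in bounded time.

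\emph{Upper bound.} The topological entropy of the linear map $\bA$ is $\Lambda$ \cite[Thm.~15]{Bowen}. Taking maximal separated sets, we obtain $E_t\subseteq Q$ with $\limsup_t\frac1t\log\#E_t\le\Lambda$ such that the sets
\[
A_z:=\{y\in D\mid\|\bA^s(y-z)\|\le\eta\text{ for all }s\in[0;t]\},\qquad z\in E_t,
\]
cover $D$. Applying ($*$) $t$ times from $z$ gives an input word, and this word keeps all of $A_z$ in $D$ at times $1,\dots,t$. Give the root one child for each nonempty $A_z$, and continue each child by a chain of single children, down to depth $t$, whose cells are the successive images of $A_z$. This is a stay plan with rate at most $\frac1t\log\#E_t$. By Theorem~\ref{thm:main}, $h(Q,T)=g\le\Lambda$.

\emph{Lower bound.} For (ii), apply Lemma~\ref{lem:volume} with $\pi$ the identity. For (i), let $E\ne\{0\}$ be the real generalized eigenspace of the eigenvalues of modulus at most one. If $E=\R^n$, then $\Lambda=0$ and nothing remains to be shown. Otherwise choose $\pi$ with kernel $E$, so that $\log\Delta=\Lambda$. For each $x\in Q$, the affine space $x+E$ contains a boundary point of $Q$, and this point belongs to $D$. Thus $\pi(D)=\pi(Q)$ and $\nu(D)=\nu(Q)>0$. Now \eqref{eq:volume} gives $h(Q,T)\ge\Lambda$.
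\end{proof}

In case (i), a task of bounded duration needs exactly the classical rate for stabilization, however large the target is. In case (ii), the entropy can be smaller. The next result determines it for scalar systems whose target lies at one end of the safe set, and it allows disturbances.

\begin{theorem}\label{thm:scalar}
Let $F(x,u)=ax+u+[0,w]$ with $a\ne0$ and $U=\R$. Let $Q=[0,q]$ and $T=[0,q-d)$, where $0<d<q$ and $0\le w<q-d$. Then $h(Q,T)$ is the infimum of $\frac1t\log(k_1\cdots k_t)$ over all $t\ge1$ and all positive integers $k_1,\dots,k_t$ for which the numbers
\[
\ell_0:=d,\qquad \ell_s:=|a|\,\ell_{s-1}/k_s+w
\]
satisfy $\ell_1,\dots,\ell_{t-1}\le d$ and $\ell_t\le q$. In particular, for $w=0$,
\begin{equation}\label{eq:scalar}
h(Q,T)=\inf_{t\ge1}\ \frac1t\log\Big\lceil|a|^t\,\frac dq\Big\rceil.
\end{equation}
\end{theorem}
\begin{proof}
Short subintervals of $D$ can be sent into $T$ in one step. So the specification is satisfiable, and $h(Q,T)=g$.

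Feasible integers $k_s$ define a stay plan with rate $\frac1t\log(k_1\cdots k_t)$. At stage $s$, cut each current interval into $k_s$ equal closed pieces. Their images have length $\ell_s$, and we shift them into $D$ if $s<t$, and into $Q$ if $s=t$.

Conversely, take a stay plan for $D$. Walk from the root to a leaf, always choosing a child whose cell has a closure of largest measure. Let $v_1,\dots,v_t$ be the nodes visited, and let $k_s$ be the number of children of the parent of $v_s$. Induction with the Brunn--Minkowski inequality gives $\mu(\cl Y_{v_s})\ge\ell_s$. Hence the $k_s$ are feasible, and the rate of the plan is at least $\frac1t\log(k_1\cdots k_t)$.

Now let $w=0$. The condition $\ell_t\le q$ forces $k_1\cdots k_t\ge K_t:=\lceil|a|^td/q\rceil$. If $|a|d\le q$, both sides of \eqref{eq:scalar} vanish, as $t=1$ shows. Otherwise $|a|>1$ and $K_t\ge|a|^{t-1}$, so $k_1=K_t$, $k_2=\dots=k_t=1$ is feasible.
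\end{proof}

\section{Exact Computation}

In this section, $X$ and $U$ are finite, $F$ is given by its transition table, and $n:=\#D$. Exponential time means time $2^{\mathrm{poly}(N)}$ for an input of size $N$. Satisfiability can be tested in polynomial time by the usual backward iteration from $T$.

\begin{theorem}\label{thm:finite}
Consider finite systems for which $(Q,T)$-reachability is satisfiable.
\begin{enumerate}
\item[(i)] We have $h(Q,T)=\frac1p\log(k_1\cdots k_p)$ for some $1\le p<2^n$ and $k_1,\dots,k_p\in[1;n]$. Such an expression can be computed in exponential time.
\item[(ii)] Deciding whether $h(Q,T)\le1$ is EXPTIME-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the following game on the nonempty subsets of $D$. At position $B$, Min chooses a move and pays $\log k$. Max then chooses a successor as the next position. By \eqref{eq:rec}, $\log r_t(B)$ is the value of $t$ rounds of this game.

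\emph{Showing (i).} Every move contains a move with at most $n$ cells, so we may restrict Min to $k\le n$. The game is then finite and of at most exponential size. We use the positional determinacy of finite mean-payoff games \cite{EM,GKK}. It states that there are numbers $\chi(B)$ and a memoryless strategy for each player with the following property, for all $B$. Under Min's strategy, every cycle reachable from $B$ has mean payment at most $\chi(B)$ per round. Under Max's strategy, every such cycle has mean payment at least $\chi(B)$.

Decomposing plays into cycles gives $\log r_t(B)=t\chi(B)+O(1)$. By Theorem~\ref{thm:main}, $h(Q,T)=\chi(D)$. Playing the two strategies against each other shows that this is the mean of a simple cycle, so it has the stated form. There are at most $2^{n^2}$ candidates of that form, since only the multiplicities of the factors $1,\dots,n$ matter. It remains to decide $h(Q,T)\le\lambda$ for each candidate $\lambda$.

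Let $\Gamma$ be the set of sums $\sum_{j=1}^p(\log k_j-\lambda)$ with $0\le p<2^n$ and $k_j\in[1;n]$. Then $\#\Gamma\le2^{n^2}$. We claim that $h(Q,T)\le\lambda$ if and only if some function $\psi$ with values in $\Gamma$ satisfies
\begin{equation}\label{eq:super}
\psi(B)\ge\min_{\text{moves at }B}\Big(\log k-\lambda+\max_i\psi(B_i)\Big)\qquad\text{for all }B.
\end{equation}
If \eqref{eq:super} holds, induction gives $\log r_t(B)\le\lambda t+\psi(B)-\min\psi$, so $h(Q,T)\le\lambda$. Conversely, let $h(Q,T)\le\lambda$. Since $r_t(B)\le r_t(D)$, we have $\chi(B)\le\lambda$ for all $B$. With the weights $\log k-\lambda$, no cycle under Min's strategy is then positive. Let $\psi(B)$ be the largest weight of a finite, possibly empty, path from $B$ under this strategy. It is attained on a simple path, so it lies in $\Gamma$, and it satisfies \eqref{eq:super}.

To test \eqref{eq:super}, we use lifting, as in \cite{Brim}. Start with $\psi\equiv\min\Gamma$. While \eqref{eq:super} fails at some $B$, raise $\psi(B)$ to the next element of $\Gamma$, and reject if there is none. The right side of \eqref{eq:super} is monotone in $\psi$. So if $\psi\le\psi^*$ for a $\Gamma$-valued solution $\psi^*$, a failure at $B$ implies $\psi(B)<\psi^*(B)$, and $\psi\le\psi^*$ is preserved. The procedure therefore finds a solution whenever one exists, and it ends after at most $2^n\#\Gamma$ updates. After clearing the denominator of $\lambda$ and exponentiating, each comparison is one between integers with $2^{O(n)}$ bits. This proves (i), and also membership in EXPTIME in (ii).

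\emph{Showing hardness: an auxiliary game.} There is an alternating Turing machine that uses polynomial space and has an EXPTIME-complete language \cite{CKS}. We may assume that it rejects by looping, and that each non-accepting state and scanned symbol have two possibly equal transitions, numbered $0$ and $1$. Fix an input word. Choose a polynomially bounded $m$ such that $2^m$ exceeds the number of configurations.

Introduce one variable for the pair of machine state and head position, one for each tape square, and $m$ binary variables that form a counter. A \emph{literal} is a pair of a variable and a value. We identify valuations and partial valuations with sets of literals. Let $\sigma_0$ be the initial configuration with counter zero.

An \emph{action} $u$ consists of two partial valuations, $\pre u$ and $\eff u$. It is \emph{enabled} in a valuation $\sigma$ if $\pre u\subseteq\sigma$. For any set $K$ of literals, $K^u$ is obtained by deleting the literals whose variable occurs in $\eff u$, and then adding $\eff u$. We use two kinds of actions.
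\begin{itemize}
\item There is a \emph{step} for each non-accepting state, head position, scanned symbol, transition that keeps the head on the tape, and $j\in[1;m]$. It requires that state, position and symbol, and it requires bit $j$ to be the lowest zero bit of the counter. It writes the new state and position, the scanned square, and bits $1,\dots,j$ of the incremented counter.
\item There is a \emph{restart} for each accepting state and head position. It requires this pair and writes $\sigma_0$.
\end{itemize}
There are polynomially many actions. Each writes at least two variables, including all the variables of its precondition. For $b\in\{0,1\}$, let $U_b$ consist of the restarts, the steps from existential states, and the steps from universal states that use transition $b$.

In each round of the auxiliary game, an opponent names a bit $b$, and the player must apply an enabled action from $U_b$. If the word is accepted, the player can force acceptance from $\sigma_0$ in fewer than $2^m$ steps, restart, and continue forever. If it is rejected, the opponent can leave the player without an enabled action within $L:=2^{m+1}$ rounds, from \emph{every} valuation. Indeed, the counter allows at most $2^m-1$ consecutive steps, and after one restart the opponent can prevent acceptance. In this case, let the \emph{rank} of a valuation be the least number of rounds that the opponent needs. It lies in $[1;L]$.

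\emph{The system.} Let $\mathcal L$ be the set of literals. Put $D:=\mathcal L\times\{0,1\}$, $T:=\{\top\}$, $Q:=D\cup T$ and $X:=Q\cup\{\bot\}$. The inputs are the pairs $(u,b)$ with $u\in U_b$, and two inputs $\mathrm{exit}_x$ and $\mathrm{init}_x$ for each $x\in D$. Define
\[
F(x,\mathrm{exit}_x):=T,\qquad F(x,\mathrm{init}_x):=\sigma_0\times\{0,1\},
\]
and, if the literal $\ell$ does not contradict $\pre u$,
\[
F\big((\ell,b),(u,b)\big):=\{\ell\}^u\times\{0,1\}.
\]
All other values of $F$ are $\{\bot\}$. This system can be built in polynomial time, and the exit inputs make the specification satisfiable.

Every position reachable from $D$ has the form $K\times\{0,1\}$ with $\#K\ge2$. No cell of a move contains states with different bits $b$, so every move at such a position has $k\ge2$. If $k=2$, then for each $b$ one cell contains $K\times\{b\}$. This cell is not a singleton, so its input has the form $(u_b,b)$. No literal of $K$ contradicts $\pre u_b$, and the successor contains $K^{u_b}\times\{0,1\}$.

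Suppose that the word is accepted. Min first splits $D$ into singletons and uses the init inputs. From $\sigma_0\times\{0,1\}$, Min follows the player's strategy forever with two-cell moves. Thus $r_t(D)\le n2^{t-1}$, and $h(Q,T)\le1$.

Suppose that the word is rejected, and let $V$ be the number of variables. At position $K\times\{0,1\}$, Max maintains a valuation $\sigma$ and a set $J$ of variables such that $\sigma|_J\subseteq K$. Initially $J$ is empty and $\sigma$ is arbitrary. After a move with $k\ge3$, Max chooses any successor and empties $J$. After a two-cell move, Max chooses the cell for a bit $b$ that is optimal for the opponent at $\sigma$. Max then replaces $\sigma$ by $\sigma^{u_b}$ and adds the variables of $\eff u_b$ to $J$. This preserves $\sigma|_J\subseteq K$.

If $u_b$ was enabled in $\sigma$, the rank drops. If it was not, then $\sigma$ contradicts $\pre u_b$ in some variable. That variable was not in $J$, since no literal of $K$ contradicts $\pre u_b$. It is written by $u_b$, so $J$ grows. There are therefore at most $(V+1)(L-1)+V<L':=(V+1)L$ consecutive two-cell moves. It follows that
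\[
\log r_t(D)\ge t+\lfloor t/L'\rfloor\log(3/2),
\]
and Theorem~\ref{thm:main} gives $h(Q,T)>1$.
\end{proof}

\begin{remark}
Steps 1, 3 and 4 of the proof of Theorem~\ref{thm:main} need only the existence of a move at $D$. They remain valid for $T=\varnothing$, where $\Sigma^\circ=\Sigma$. So the algorithm above also computes the invariance feedback entropy of any controlled invariant set of a finite system exactly. Deciding whether that entropy is at most one is EXPTIME-complete as well, since $\Sigma^\circ$ can be built from $\Sigma$ in polynomial time.
\end{remark}

\section{Examples}

The first example shows that the infimum over coder-controllers need not be attained. The second shows that the results for linear systems are sharp. The third evaluates the scalar formula.

\begin{example}
Take the system of \cite[Ex.~1]{TZ}, with $D=\{0,2\}$ and $T=\{1\}$. Input $a$ sends $0$ to the target and $2$ out of $Q$, and input $b$ does the reverse. Every move at $D$ has at least two cells and only the successor $D$. So $r_t(D)=2^t$ and $h(Q,T)=1$.

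Now add an input that leaves every state unchanged. It gives a one-cell stay plan, so $h(Q,T)=0$. An admissible coder-controller with rate zero would apply one input word from both initial states, and the first $a$ or $b$ in this word would be unsafe. So every admissible coder-controller has positive rate.
\end{example}

\begin{example}
Let $F(x,u)=\{4x+u\}$, $U=\R$, $Q=[-1,1]$ and $T=[-\frac12,\frac12]$. Each component of $D$ can be sent into $Q$ by one input, so $h(Q,T)\le1$. The lower bound in Theorem~\ref{thm:linear}(ii) is also $1$. Hence $h(Q,T)=1$, whereas $\Lambda=2$.

Now append a decoupled stable coordinate: let $\bA=\mathrm{diag}(4,\frac12)$, $\bB=(1,0)^\top$, $Q=[-1,1]^2$ and $T=[-\frac12,\frac12]^2$. Theorem~\ref{thm:linear}(i) gives $h(Q,T)=2$, so the stable coordinate doubles the entropy.

The bound \eqref{eq:volume} is attained in every dimension, also with disturbances. Let $k\ge2$ be an integer, $0\le w<1/k$, $U=\R^n$, $Q=[0,1]^n$ and
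\[
F(x,u)=k(1-w)x+u+[0,w]^n.
\]
Divide $Q$ into $k^n$ equal closed cubes. Let $D$ be the union of $j$ of them, with $1\le j<k^n$, and let $T:=Q\setminus D$. The specification is satisfiable, because $T$ contains an open cube of side $1/k>w$. Each cube of $D$ can be mapped onto $Q$, so $h(Q,T)\le\log j$. With $\pi$ the identity, the right side of \eqref{eq:volume} is $\log j$ as well.
\end{example}

\begin{example}
In Theorem~\ref{thm:scalar}, let $a=\frac32$, $w=0$ and $d/q=0.9$. For $t=1,\dots,6$, the ceilings in \eqref{eq:scalar} are $2,3,4,5,7,11$. For $t\ge7$, every term is at least $\log\frac32+\frac17\log0.9>0.563$. Therefore
\[
h(Q,T)=\tfrac15\log7\approx0.5615,
\]
which is less than $\log|a|\approx0.5850$.
\end{example}

\section{Conclusion}

Whenever a reach-while-stay specification is satisfiable, its minimal data rate is the invariance feedback entropy of the reset system. This rate has an exact dual description, and it bounds the running rate of every safe coder-controller along some symbol sequence. These facts gave exact values for two classes of linear systems, and they settled the complexity of the problem for finite systems. In dimension two and higher, we obtained only bounds in general when disturbances are present or when all eigenvalues are unstable. Exact formulas for these cases remain open.

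\end{document}
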